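# Faster Low Rank Tensor Decomposition for Tensors with Short Sides

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm that, from measurements of an arbitrary order-$d$ tensor of rank at most $k$, finds a minimum decomposition in time $k^{O(kw\log^3(2k/w))}\cdot\mathrm{poly}(n,d)$. Here $n$ is the sum of the side lengths, and $w\le k$ is at most the second largest side length. Over $\mathbb R$ and $\mathbb C$ the algorithm is deterministic. Our bound is never worse than the $k^{O(k^2)}\cdot\mathrm{poly}(n,d)$ bound of Saraf and Shringi, and its exponent is asymptotically smaller whenever $w=o(k)$.

For bounded side lengths, the dependence on the rank drops from $2^{O(k^2\log k)}$ to $2^{O(k\log^4k)}$. This is optimal up to the logarithmic factors: under the Exponential Time Hypothesis, time $2^{o(k)}\cdot\mathrm{poly}(n)$ is impossible even for $2\times\cdots\times2$ tensors.

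The main step shows that, given the tensor, a minimum decomposition can be recovered by low degree linear algebra from only $O(kw\log^2(2k/w))$ additional field elements and a short bit string.

## 1 Introduction

An order-$d$ *tensor* is an array $T\in\mathbb F^{n_1\times\cdots\times n_d}$. We write $n=\sum_j n_j$. The *rank* of $T$ is the least number of outer products $a_1\otimes\cdots\otimes a_d$ that add up to $T$, and *tensor decomposition* asks for such a shortest sum. The array can be exponentially large in $d$, so algorithms access it through *measurements*, which are inner products with rank-one tensors of their choice.

The problem is NP-hard already for $d=3$ [Hås90], and worst-case algorithms are therefore compared by their dependence on a bound $k$ on the rank. Bhargava, Saraf and Volkovich [BSV21] obtained polynomial time for constant $k$. Peleg, Shpilka and Volk [PSV24] gave a randomized fixed-parameter algorithm, and Bhargava and Shringi [BS25] gave a deterministic one with running time $2^{k^{O(1)}}\mathrm{poly}(n,d)$. The closest work to ours is that of Saraf and Shringi [SS26], who achieved $k^{O(k^2)}\mathrm{poly}(n,d)$. Over finite fields there are also search algorithms whose exponent grows with the sum of the side lengths [Yan25].

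The exponent $k^2$ is natural for a $k\times k\times k$ tensor, whose decomposition has $3k^2$ unknowns. A $w\times w\times w$ tensor has only $3kw$ unknowns. Tensors of high order often have very short sides, as with a state of $d$ qubits or a distribution on $d$ bits. Yet the bound of [SS26] remains $k^{O(k^2)}$ even when every side has length two. We show that, for every side length, high order costs only logarithmic factors in the exponent.

**Our result (informal):** *If a real or complex tensor has rank at most $k$, and all its sides but one have length at most $w$, then a minimum decomposition can be found deterministically in time $2^{\tilde O(kw)}\cdot\mathrm{poly}(n,d)$.*

### 1.1 Reconstruction of Set-Multilinear Circuits

Following the papers above, we identify $T$ with the set-multilinear polynomial
$$f=\sum_{t_1,\dots,t_d}T_{t_1,\dots,t_d}\,x_{1,t_1}\cdots x_{d,t_d}$$
in the variable parts $X_j=\{x_{j,1},\dots,x_{j,n_j}\}$. Measurements of $T$ are evaluations of $f$. A decomposition with $r$ terms is a set-multilinear depth-3 circuit $f=\sum_{i=1}^r\prod_{j=1}^d\ell_{i,j}$ with $r$ product gates, where $\ell_{i,j}$ is a linear form in $X_j$. We write $\mathrm{rank}_{\mathbb F}(f)$ for the least such $r$ over $\mathbb F$.

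The number of *essential variables* in part $j$ is $w_j=\dim\mathrm{span}_t\{\partial f/\partial x_{j,t}\}$. It is at most $n_j$ and at most $\mathrm{rank}_{\mathbb F}(f)$.

### 1.2 Our Results

The input has coefficients in $\mathbb K=\mathbb Q$ or $\mathbb K=\mathbb F_q$. Over $\mathbb Q$, let $\tau$ bound the bit lengths of a common denominator of the coefficients and of the resulting numerators. Over $\mathbb F_q$, let $\tau=\log q$. As in [SS26], we allow queries over an extension when $q$ is small.

**Theorem 1.1 (Learning a minimum circuit).** *Let $k,d\ge2$, and let $f\in\mathbb K[X_1,\dots,X_d]$ be a nonzero $n$-variate set-multilinear polynomial with $\mathrm{rank}_{\mathbb F}(f)\le k$. Let $w$ be the second largest entry of $(w_1,\dots,w_d)$, and put $\lambda=\log_2(2k/w)$. Given $k$ and black-box access to $f$, a set-multilinear depth-3 circuit for $f$ over $\mathbb F$ with exactly $\mathrm{rank}_{\mathbb F}(f)$ gates can be found:*

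- *deterministically in time $k^{O(kw\lambda^3)}\cdot\mathrm{poly}(n,\tau)$, if $\mathbb K=\mathbb Q$ and $\mathbb F\in\{\mathbb R,\mathbb C\}$;*
- *with high probability in time $k^{O(kw\lambda^3)}\cdot\mathrm{poly}(n,\tau)$, if $\mathbb K=\mathbb F_q$ and $\mathbb F=\overline{\mathbb F_q}$;*
- *deterministically in time $(kq^w)^{O(k\lambda^2)}\cdot\mathrm{poly}(n)$, if $\mathbb K=\mathbb F=\mathbb F_q$.*

The output constants lie in an explicitly given finite extension of $\mathbb K$. We omit $d$ from the bounds because $d\le n$.

The first two items contain [SS26, Theorem 1.1]. Indeed, $x\log^3(2/x)$ is bounded on $(0,1]$, so $kw\lambda^3=O(k^2)$ always. When $w=\Theta(k)$ we only match their running time. When $w=o(k)$ we obtain $k^{o(k^2)}$, and when $w=k^\alpha$ with $\alpha<1$ we obtain $2^{\tilde O(k^{1+\alpha})}$.

Our hypothesis is also weaker. Over $\mathbb R$ and $\mathbb C$, [SS26] assumes a $k$-gate circuit with *rational* constants of $\tau_0$ bits. This implies our hypothesis with $\tau=O(kn\tau_0)$, whereas we need to bound only the rank over $\mathbb F$. The third item finds the rank over $\mathbb F_q$ itself, which can exceed the rank over its closure.

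**Corollary 1.2 (Tensors with bounded sides).** *Let $T$ be a rational tensor of rank at most $k$ over $\mathbb R$ or $\mathbb C$, and suppose that all its sides but one have length $O(1)$. Its rank and a minimum decomposition can be computed from measurements in deterministic time $2^{O(k\log^4k)}\cdot\mathrm{poly}(n,\tau)$.*

For $\tau=\mathrm{poly}(n)$, this is polynomial time up to rank $\log n/(\log\log n)^4$, and time $2^{o(n)}$ up to rank $o(n/\log^4n)$. The corresponding ranges from [SS26] end at about $\sqrt{\log n/\log\log n}$ and $\sqrt{n/\log n}$. The corollary is close to the best possible.

**Theorem 1.3 (Lower bound).** *Let $\mathrm{char}(\mathbb F)\ne2$. Under the Exponential Time Hypothesis (ETH), no deterministic algorithm computes, from measurements, the rank of $2\times\cdots\times2$ tensors of rank at most $k$ in time $2^{o(k)}\cdot\mathrm{poly}(n,\tau)$.*

#### AI disclosure

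The proofs and the text of this paper were produced by an AI model.

## 2 Proof Overview

Like [BSV21, BS25, SS26], we end by solving polynomial systems, at a cost exponential in the number of unknowns. We cannot afford an unknown for each linear form, since a circuit of degree $k$ already has $k^2$ forms. Our unknowns are instead the entries of a short *hint*, from which the circuit is decoded.

**A product in a known subspace.** Suppose that a product $p=\prod_jp_j$ lies in a known space of dimension $k$. Revealing a factor $p_j$ restricts us to the elements divisible by $p_j$. We reveal factors as long as each one cuts the dimension by a third. After logarithmically many steps, either the space is small, or every factor of $p$ divides a subspace of more than two thirds of its dimension. In the second case all the factors can be computed as eigenvalues of high multiplicity. The selection rule is a linear-algebraic version of the halving argument from learning theory [Lit88] and of the winnowing of Aaronson and Drucker [AD14].

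**Low degree circuits.** Suppose that there are $O(k)$ parts, and arrange them in a binary tree. For each node $B$ we want a basis for the span of the gates restricted to the parts in $B$. A restricted gate is a product of two pieces, each lying in the span already found at a child of $B$. So it costs only two short hints.

We must bound the total size of these bases. We first remove certain *passive* forms, which lie in spaces computable from $f$. For the remaining gates, the dimensions at each depth of the tree add up to $O(k)$. This rests on the splitting theorem of Lovitz and Petrov [LP23], which [SS26] applies to identities between two circuits. We apply it to successive restrictions of a single circuit.

**High degree circuits.** If the gates restricted to a set $S$ of parts are known and linearly independent, linear algebra gives the rest of the circuit. This observation is also used in [SS26, Section 6]. We find such a set $S$, of size at most $2k$, by a search tree with branching $k^2$ that does no system solving.

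**Searching for the hint.** The decoder branches on zero tests, so it is not a single polynomial map. The zero-pattern argument of Rónyai, Babai and Ganapathy [RBG01] shows that few of its branches are feasible, and we enumerate those.

## 3 Preliminaries

**Notation.** For $B\subseteq[d]$, let $V_B$ be the space of polynomials over $\mathbb F$ that are set-multilinear in the parts indexed by $B$. Thus $V_\emptyset=\mathbb F$, and $V_{A\cup B}=V_A\otimes V_B$ for disjoint $A,B$. A *product* in $V_B$ is a product of linear forms, one in each part.

For $g\in V_A$ and $B\subseteq A$, define the *coefficient space*
$$E_B(g)=\{(\phi\otimes\mathrm{id})g:\ \phi\in V_{A\setminus B}^*\}\subseteq V_B .$$
It is spanned by the coefficients of $g$ as a polynomial in the parts $A\setminus B$. Its dimension is at most $\mathrm{rank}_{\mathbb F}(g)$.

### 3.1 Polynomial Systems and Programs

We use the following solvers, in the form recorded in [SS26, Section 3.3].

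**Theorem 3.1 ([BPR06, Roj99]).** *Given $m$ equations over $\mathbb K$ of degree at most $D\ge2$ in $N$ unknowns, with coefficients of $b$ bits, one can find a solution in $\mathbb F^N$, or report that none exists, in time $\mathrm{poly}(m,b)\cdot D^{O(N)}$. The algorithm is deterministic for $\mathbb F=\mathbb R,\mathbb C$. For $\mathbb F=\overline{\mathbb F_q}$ it is randomized, and error $\varepsilon$ costs a further factor $\mathrm{poly}(\log(1/\varepsilon))$.*

A *program* is a deterministic procedure with inputs $z_1,\dots,z_N\in\mathbb F$ and constants in $\mathbb Z$ (or in $\mathbb F_q$). It handles field elements only by addition, subtraction, multiplication and tests for zero. A *run* is the sequence of test outcomes produced by some input. Along a fixed run, every computed value is a polynomial in $z$.

**Lemma 3.2.** *Let $D\ge 2$. Suppose that on every run a program makes at most $\beta$ steps, sees at most $D$ outcomes "nonzero", and computes only polynomials of degree at most $D$ with coefficients of at most $\beta$ bits. Then, over the fields of Theorem 3.1, one can find an accepted input, or report that none exists, in time $\mathrm{poly}(\beta)\cdot D^{O(N)}$.*

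*Proof.* We count runs as in [RBG01]. Order them lexicographically, with "zero" first. For a run $\omega$, fix an input $z_\omega$ that produces it, and let $P_\omega$ be the product of the polynomials it finds to be nonzero. Then $P_\omega(z_\omega)\neq0$.

If $\omega'<\omega$, the first test on which the two runs differ has outcome "zero" in $\omega'$ and "nonzero" in $\omega$. Hence $P_\omega(z_{\omega'})=0$. The $P_\omega$ are therefore linearly independent. Their degrees are at most $D^2$, so there are at most $(D^2+1)^N$ runs.

Simulate the program symbolically by depth-first search, storing polynomials densely and entering only feasible branches. A branch is feasible exactly when the following system has a solution: $g=0$ for each polynomial $g$ with outcome "zero", and $yP=1$, where $P$ is the product of the other tested polynomials and $y$ is a new unknown. We solve $O(\beta(D^2+1)^N)$ such systems by Theorem 3.1, with error small enough for a union bound in the randomized case. ∎

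To track degrees, we call a subprogram a *layer* if, on all inputs,

- it makes $k^{O(k)}$ steps and sees $k^{O(1)}$ outcomes "nonzero"; and
- each value it computes is an integer polynomial in the subprogram's inputs, of degree $k^{O(1)}$, whose coefficients have absolute values summing to at most $2^{k^{O(1)}}$.

A composition of constantly many layers is a layer. So is a collection of $k^{O(1)}$ layers run side by side, even if earlier test outcomes determine which ones are run. By induction, $h$ successive layers applied to unknowns and $b$-bit constants produce polynomials of degree $k^{O(h)}$ with coefficients of $k^{O(h)}b$ bits.

The following operations are layers.

1. *Linear algebra on a matrix with $k^{O(k)}$ rows and $O(k)$ columns.* Grow a nonsingular submatrix by one row and one column at a time, expanding determinants by the Leibniz formula. Each enlargement uses one outcome "nonzero". When no enlargement is possible, the size equals the rank. Cramer's rule then gives a kernel basis whose nonzero entries are signed minors.
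2. *Expanding a product* of $O(k)$ linear forms in at most $k$ variables each.
3. *Factoring such a product*, if it is nonzero and given by its coefficients. Find a monomial with a nonzero coefficient. Varying its variable in part $j$ gives the coefficients of the $j$-th factor, up to a nonzero scalar.

A program rejects whenever an object that it looks for does not exist.

### 3.2 Polynomial Identity Testing

**Theorem 3.3 ([GG20, Theorem 3]; see [SS26, Corollary 3.5]).** *Given $K$ and a partition of $n$ variables, one can deterministically construct, in time $2^{O(\log^2K)}\mathrm{poly}(n,\tau)$, a set of points on which no nonzero set-multilinear polynomial of rank at most $K$ over $\mathbb F$ vanishes identically. The points are rational if $\mathbb K=\mathbb Q$, and lie in an explicit finite extension if $\mathbb K=\mathbb F_q$.*

**Corollary 3.4.** *Suppose that we have black boxes for $m$ set-multilinear polynomials over $\mathbb K$, with coefficient bound $O(\tau)$, which lie in the $\mathbb F$-span of $K$ unknown products. Their space of linear relations can be computed in time $2^{O(\log^2K)}\mathrm{poly}(m,n,\tau)$.*

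*Proof.* Every linear combination has rank at most $K$, so it is zero exactly when it vanishes on the set of Theorem 3.3. This gives a linear system over $\mathbb K$, after expanding values from an extension in a basis over $\mathbb K$. The relations over $\mathbb F$ are spanned by those over $\mathbb K$. ∎

We also need a bilinear form of the standard quadratic equations for rank-one tensors, whose linearization is central to [JLV23]. Let $Y$ be a second copy of the variables, and let $\sigma_j$ exchange $X_j$ with $Y_j$.

**Lemma 3.5.** *Let $y,y'\in V_R$ be nonzero and let $j\in R$. Then $\sigma_j$ fixes $y(X)y'(Y)$ if and only if some linear form in $X_j$ divides both $y$ and $y'$.*

*Proof.* A common factor clearly gives invariance. Conversely, comparing coefficients in the other parts gives $\ell(X_j)\ell'(Y_j)=\ell(Y_j)\ell'(X_j)$ for all $\ell\in E_{\{j\}}(y)$ and $\ell'\in E_{\{j\}}(y')$. Every such pair is therefore linearly dependent. Both spaces are nonzero, so they are the same line. ∎

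### 3.3 Essential Variables

Write $f=\sum_t x_{j,t}f_t$. By Corollary 3.4 we can select a basis $f_{t_1},\dots,f_{t_{w_j}}$ among the $f_t$, and compute linear forms $m_u$ with $f=\sum_u m_u(X_j)f_{t_u}$. Setting the unselected variables to zero gives $f'=\sum_u x_{j,t_u}f_{t_u}$.

Each of $f,f'$ is obtained from the other by a known linear substitution in $X_j$. They therefore have the same rank and the same numbers of essential variables, and a circuit for $f'$ gives one for $f$. The coefficient bound $\tau$ is preserved. After doing this for every part and reordering the parts, we may assume that
$$|X_j|\le w\quad\text{for all }j<d .$$

From here through Section 7, fix a minimum circuit over $\mathbb F$,
$$f=\sum_{i=1}^r\prod_{j=1}^d\ell_{i,j},\qquad r\le k,$$
and write $\ell_{i,B}=\prod_{j\in B}\ell_{i,j}$.

### 3.4 Rank Bounds for Restricted Gates

A list of nonzero vectors is *connected* if it cannot be partitioned into two nonempty sublists whose spans intersect trivially. Every list has a unique partition into maximal connected sublists, called its *components*, and its span is the direct sum of their spans.

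**Theorem 3.6 ([LP23, Theorem 4], for two factors).** *Over any field, if the list of nonzero tensors $(a_i\otimes b_i)_i$ is connected, then*
$$\dim\mathrm{span}\{a_i\otimes b_i\}\ge\dim\mathrm{span}\{a_i\}+\dim\mathrm{span}\{b_i\}-1 .$$

For $A\subseteq[d]$ and $C\subseteq[r]$, let $\rho_A(C)=\dim\mathrm{span}\{\ell_{i,A}:i\in C\}$. Let $\pi_A$ be the partition of $[r]$ into the components of $(\ell_{i,A})_{i\in[r]}$. Define the potential
$$\Phi(A)=\rho_A([r])+|\pi_A|,\qquad\text{so that}\qquad 2\le\Phi(A)\le2k .$$

**Lemma 3.7.** *For disjoint $A,B\subseteq[d]$, the partition $\pi_{A\cup B}$ refines $\pi_A$, and*
$$\sum_{C\in\pi_A}\big(\rho_B(C)-1\big)\le\Phi(A\cup B)-\Phi(A).$$

*Proof.* A direct sum of subspaces of $V_A$ stays direct after tensoring with $V_B$, which gives the refinement. Suppose that $C\in\pi_A$ breaks into $C_1,\dots,C_t\in\pi_{A\cup B}$. By Theorem 3.6 and subadditivity of dimension,
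$$\rho_{A\cup B}(C)=\sum_{u=1}^t\rho_{A\cup B}(C_u)\ge\sum_{u=1}^t\big(\rho_A(C_u)+\rho_B(C_u)-1\big)\ge\rho_A(C)+\rho_B(C)-t .$$
Thus $\rho_B(C)-1\le\rho_{A\cup B}(C)-\rho_A(C)+(t-1)$. Summing over $C\in\pi_A$ proves the lemma. ∎

For $C\subseteq[r]$, let $f_C=\sum_{i\in C}\ell_{i,[d]}$. By minimality, $f_C\ne0$ whenever $C\neq\emptyset$.

**Lemma 3.8.** *If $C\in\pi_A$ and $B$ is disjoint from $A$, then $E_B(f_C)\subseteq E_B(f)$.*

*Proof.* The spans of the components form a direct sum. So some linear map $P:V_A\to V_A$ fixes $\ell_{i,A}$ for $i\in C$ and sends it to zero for $i\notin C$. Then $f_C=(P\otimes\mathrm{id})f$. The map $P$ acts outside $B$, so it can be absorbed into the functional $\phi$ in the definition of $E_B$. ∎

## 4 Reconstructing a Product from a Subspace

**Lemma 4.1.** *Let $B\subseteq[d-1]$ with $1\le|B|\le2k$. There is a layer that takes a basis of a space $L\subseteq V_B$ of dimension at most $k$, together with a hint of $O(\lambda\log k)$ bits and $O(w\lambda)$ field elements, and has the following property. For every such basis and every nonzero product $p=\prod_{j\in B}p_j\in L$, some hint makes it output a nonzero multiple of each $p_j$.*

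We first show how to find an eigenvalue of high multiplicity without extracting roots.

**Claim 4.2.** *Let $M$ be an $m\times m$ matrix with $m\le k$, and suppose that $\mathrm{rank}(M-\mu\,\mathrm{Id})<m/2$. A layer can compute from $M$ two minors whose quotient is $\mu$.*

*Proof.* Start with $I=I'=\emptyset$, where the empty minor is $1$. As long as possible, add one index to each set, keeping $I,I'$ disjoint and $M_{I,I'}$ nonsingular. Let $U=[m]\setminus(I\cup I')$, and consider the Schur complement
$$\Sigma=M_{U,U}-M_{U,I'}M_{I,I'}^{-1}M_{I,U}.$$
Its entries are $\Sigma_{u,u'}=\det M_{I\cup\{u\},I'\cup\{u'\}}/\det M_{I,I'}$, with the new row and column placed last. By maximality of $(I,I')$, the matrix $\Sigma$ is diagonal.

The sets $I,I',U$ are pairwise disjoint. Hence the submatrix of $M-\mu\,\mathrm{Id}$ on rows $I\cup U$ and columns $I'\cup U$ has rank $|I|+\mathrm{rank}(\Sigma-\mu\,\mathrm{Id})$. It follows that
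$$\mathrm{rank}(\Sigma-\mu\,\mathrm{Id})<m/2-|I|=|U|/2 .$$
So $U$ is nonempty, and a strict majority of the diagonal entries of $\Sigma$ equal $\mu$. We find such an entry by comparing numerators. ∎

*Proof of Lemma 4.1.* For $J\subseteq B$, let $L_J$ be the space of elements of $L$ that are divisible by $p_j$ for all $j\in J$. It contains $p$.

**Choosing the hint.** Start with $J=\emptyset$. While $\dim L_J>w$ and some $j\in B$ satisfies $\dim L_{J\cup\{j\}}\le\frac23\dim L_J$, add this $j$ to $J$. At the end, $|J|\le1+\log_{3/2}(k/w)=O(\lambda)$. The hint lists $J$, by positions in $B$, and the forms $p_j$ for $j\in J$.

A polynomial $g\in V_B$ is divisible by a nonzero form $\sum_tc_tx_{j,t}$ exactly when
$$c_t\,\partial g/\partial x_{j,t'}=c_{t'}\,\partial g/\partial x_{j,t}\quad\text{for all }t,t'.$$
A single kernel computation therefore gives a basis of $L_J$. Let $m=\dim L_J$.

**The case $m\le w$.** The hint also lists the $m$ coordinates of $p$ in the computed basis. We form $p$ and factor it.

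**The case $m>w$.** Now $\dim L_{J\cup\{j\}}>2m/3$ for every $j\in B$. We treat all $j$ side by side. Write $p_j=\sum_tc_tx_{j,t}$, and let $A_t$ be the matrix, with $m$ columns, of the map $g\mapsto\partial g/\partial x_{j,t}$ on $L_J$.

On $L_{J\cup\{j\}}$ this map is $g\mapsto c_t\,g/p_j$. So $\mathrm{rank}\,A_t<m/3$ if $c_t=0$, and $\mathrm{rank}\,A_t>2m/3$ otherwise. By computing ranks we find an index $t_0$ with $c_{t_0}\ne0$, and a nonsingular submatrix $Q_{t_0}$ of $A_{t_0}$ of size $m'>2m/3$. Let $Q_t$ be the submatrix of $A_t$ in the same position.

The matrix $A_t-(c_t/c_{t_0})A_{t_0}$ vanishes on $L_{J\cup\{j\}}$, so its rank is less than $m/3<m'/2$. Thus Claim 4.2 applies to
$$M=\mathrm{adj}(Q_{t_0})\,Q_t,\qquad \mu=\mu_t=(c_t/c_{t_0})\det Q_{t_0}.$$
The form $\sum_t\mu_tx_{j,t}$ is a nonzero multiple of $p_j$. We output it after multiplying by its at most $w$ denominators.

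In both cases we have composed constantly many layers. ∎

## 5 Reconstructing Low Degree Circuits

We now recover all the linear forms in any $2k$ of the short parts.

**Lemma 5.1.** *Let $S\subseteq[d-1]$ with $|S|\le2k$. There is a program of $O(\lambda)$ successive layers that takes $r$, bases of the spaces $E_J(f)$ for $J\subseteq S$, and a hint of $O(k\lambda^2\log k)$ bits and $O(kw\lambda^2)$ field elements. For some hint it outputs a nonzero multiple of every $\ell_{i,j}$ with $i\in[r]$ and $j\in S$, up to a renumbering of the gates.*

*Proof.* There is nothing to do if $S=\emptyset$. Otherwise rename the parts so that $S=[s]$, and write $\pi_j=\pi_{[j]}$, with $[0]=\emptyset$. Give an interval $B=\{a+1,\dots,b\}$ the weight
$$\Delta(B)=\Phi([b])-\Phi([a]).$$
Weights are additive, they are nonnegative by Lemma 3.7, and $\Delta([s])\le2k$.

**Active and passive forms.** Consider a pair $(C,j)$ with $C\in\pi_{j-1}$. Call it *passive* if $\rho_{\{j\}}(C)=1$, and *active* otherwise. Give the same label to the forms $\ell_{i,j}$ with $i\in C$.

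For an interval $B$, let $I_B$ be the set of gates that have an active form in $B$, and let
$$L_B=\mathrm{span}\{\ell_{i,B}:i\in I_B\}.$$
Clearly $\dim L_B\le k$. We claim that also
$$\dim L_B\le2\Delta(B).\tag{1}$$

Let $B=\{a+1,\dots,b\}$ and $i\in I_B$, and let $C\in\pi_a$ contain $i$. For some $j\in B$, the class of $i$ in $\pi_{j-1}$ has two non-proportional forms in part $j$. That class is contained in $C$, so $\rho_B(C)\ge2$ by unique factorization. Lemma 3.7 now gives
$$\dim L_B\le\sum_{C\in\pi_a:\ \rho_B(C)\ge2}\rho_B(C)\le2\sum_{C\in\pi_a}\big(\rho_B(C)-1\big)\le2\Delta(B).$$

**The tree.** Cut $[s]$ into intervals from left to right. At each point take the longest interval of weight at most $w$, or a single index if that index already has weight above $w$. Any two consecutive intervals have total weight above $w$, so there are at most $4k/w+1$ intervals.

Make them the leaves of a balanced binary tree, and identify each node with the union of its leaves. The depth is $O(\lambda)$. For each node $B$, choose $G_B\subseteq I_B$ such that $(\ell_{i,B})_{i\in G_B}$ is a basis of $L_B$. The leaves are disjoint, as are the nodes at any one depth. So (1) yields
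$$\sum_{B\text{ a leaf}}|G_B|\le4k,\qquad\sum_{B\text{ a node}}|G_B|=O(k\lambda).\tag{2}$$

**The combinatorial part of the hint.** The classes occurring in $\pi_0,\dots,\pi_{s-1}$ form a laminar family $\mathcal C$, which has fewer than $2k$ members. Renumber the gates so that each class is an interval of $[r]$. The indices $j$ for which a given class belongs to $\pi_{j-1}$ also form an interval. Thus four numbers per class describe all these partitions.

By Lemma 3.7, there are at most $\sum_j\Delta(\{j\})\le2k$ active pairs. The hint lists the partitions, the active pairs, and the numbers $\Phi([j])$ and $\dim L_{\{j\}}$, using $O(k\log k)$ bits. These determine the tree and the sets $I_B$. It also lists the sets $G_B$, using $O(k\lambda\log k)$ bits.

**Step 1: the passive forms.** For $C\in\mathcal C$, let $J_C$ be the set of all $j$ such that $(C,j)$ is a passive pair. Suppose that $J_C\ne\emptyset$, and put $a=\min J_C-1$. Then $C\in\pi_a$, and $J_C$ is disjoint from $[a]$.

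The products $\ell_{i,J_C}$ for $i\in C$ are proportional and $f_C\neq0$, so any one of them spans $E_{J_C}(f_C)$. By Lemma 3.8 it lies in the known space $E_{J_C}(f)$. One call to Lemma 4.1 recovers its factors. Thus fewer than $2k$ calls, made side by side, recover all passive forms.

**Step 2: the leaves.** The hint lists a basis of $L_{\{j\}}$ for every $j\in[s]$. By (1), this takes at most $4kw$ field elements. Every active form in part $j$ lies in $L_{\{j\}}$.

Every leaf $B$ satisfies $\sum_{j\in B}\dim L_{\{j\}}\le2w$. This follows from (1) if $\Delta(B)\le w$, and from $|X_j|\le w$ if $B=\{j\}$. For each $i\in G_B$, the hint lists the coordinates of the active forms of gate $i$ in $B$, with respect to these bases. By (2), this takes at most $8kw$ field elements over all leaves. Multiplying these forms by the passive ones gives a basis of $L_B$ at every leaf.

**Step 3: going up the tree.** Once we have a basis of $L_B$, we can recover the forms of *any* gate $i$ in $B$ with at most one call to Lemma 4.1. If $i\notin I_B$, these forms are passive and already known. If $i\in I_B$, then $\ell_{i,B}$ is a nonzero product in $L_B$.

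Process the tree by decreasing depth. At an internal node $B$, recover the forms of each gate $i\in G_B$ in both children of $B$, and multiply them. This gives a basis of $L_B$. Finally, use the basis at the root to recover the forms of all $r$ gates.

**Size of the hint and number of layers.** By (2), we make $O(k\lambda)$ calls to Lemma 4.1. Their hints are chosen in order of use, each for the basis actually computed at that point. Together they take $O(k\lambda^2\log k)$ bits and $O(kw\lambda^2)$ field elements, which also bounds the rest of the hint.

Step 1, Step 2, each depth of the tree and the final recovery are one layer each. The program rejects any bit string that is malformed or asks it to exceed these bounds, so the resource bounds hold for every hint. ∎

## 6 Reconstructing High Degree Circuits

Call $S\subseteq[d-1]$ *separating* if $\ell_{1,S},\dots,\ell_{r,S}$ are linearly independent. Write $R=[d]\setminus S$. The *data* of $S$ consist of the following objects over $\mathbb K$.

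1. An expression $f=\sum_{u=1}^eg_uh_u$ with $e\le k$. The $g_u\in V_S$ are explicit, and the $h_u\in V_R$ form a basis of $E_R(f)$ and are given by black boxes.
2. A basis of $E_J(f)$ for every $J\subseteq S$.
3. At most $k^2$ linear equations that define $Z=\bigcap_{j\in R\setminus\{d\}}Z_j$, where
$$Z_j=\Big\{M\in\mathbb F^{e\times e}:\ \sigma_j\text{ fixes }\textstyle\sum_{u,v}M_{u,v}\,h_u(X)h_v(Y)\Big\}.$$
An empty intersection is all of $\mathbb F^{e\times e}$.

**Lemma 6.1.** *In deterministic time $k^{O(k)}\cdot\mathrm{poly}(n,\tau)$, one can compute a family $\mathcal S$ of $k^{O(k)}$ subsets of $[d-1]$, each of size at most $2k$, together with their data, such that some member of $\mathcal S$ is separating.*

*Proof.*

**Computing the data.** Let $|S|\le2k$. There are at most $w^{2k}$ monomials in $V_S$. Substituting unit vectors into the parts in $S$ gives a black box for the coefficient of each such monomial in $f$. These coefficients lie in the span of the $r$ products $\ell_{i,R}$.

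Corollary 3.4 selects a basis $h_1,\dots,h_e$ among them and expresses the others in it. This gives the $g_u$. Since the $h_u$ are independent, $E_J(f)=\sum_uE_J(g_u)$ for $J\subseteq S$, and we compute these spaces explicitly.

The space $Z_j$ consists of the relations among the $e^2$ polynomials $(1-\sigma_j)\big(h_u(X)h_v(Y)\big)$. These lie in the span of $2k^2$ products in $2|R|$ parts, so Corollary 3.4 computes $Z_j$. Intersect the $Z_j$ one at a time, and let $\Gamma(S)\subseteq R\setminus\{d\}$ be the set of indices at which the dimension drops. Then
$$|\Gamma(S)|\le k^2,\qquad Z=\bigcap_{j\in\Gamma(S)}Z_j .$$

**The search tree.** Let $\mathcal S$ consist of the sets reachable from $\emptyset$ by at most $2k$ moves $S\mapsto S\cup\{j\}$ with $j\in\Gamma(S)$. It has $k^{O(k)}$ members. Since $2\le\Phi\le2k$, it suffices to prove that from every non-separating $S$, some move increases $\Phi$.

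**Making progress.** Suppose that $S$ is not separating. Then some $C\in\pi_S$ has $\rho_S(C)<|C|$. If $\rho_{\{j\}}(C)\ge2$ for some $j\in\Gamma(S)$, then $\Phi(S\cup\{j\})>\Phi(S)$ by Lemma 3.7, and we are done.

Otherwise, for each $j\in\Gamma(S)$, a single linear form in $X_j$ divides all gates in $C$, and hence all elements of $E_R(f_C)$. By Lemma 3.8, $E_R(f_C)\subseteq\mathrm{span}\{h_u\}$. Take nonzero elements $y=\sum\gamma_uh_u$ and $y'=\sum\gamma'_uh_u$ of $E_R(f_C)$. By Lemma 3.5, the matrix $(\gamma_u\gamma'_v)$ lies in $Z_j$ for every $j\in\Gamma(S)$, so it lies in $Z$. By Lemma 3.5 again, $y$ and $y'$ share a linear factor in every part $j\in R\setminus\{d\}$.

Fix $y$. Its factor in each of these parts is unique up to a scalar. The product $p$ of these factors therefore divides every $y'\in E_R(f_C)$, and so $f_C=p\,g$ for some $g\in V_{S\cup\{d\}}$.

Let $C'\subsetneq C$ index a basis of $\mathrm{span}\{\ell_{i,S}:i\in C\}$. This span contains $E_S(f_C)=E_S(g)$. Hence
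$$f_C=\sum_{i\in C'}\ell_{i,S}\cdot p\cdot m_i(X_d)$$
for some linear forms $m_i$. This replaces $|C|$ gates by fewer gates, contradicting the minimality of the circuit. ∎

## 7 Proof of Theorem 1.1

Reduce the variables as in Section 3.3, which also determines $w$, and compute $\mathcal S$ by Lemma 6.1. For $r'=1,\dots,k$ in turn, try every $S\in\mathcal S$ and every value of the hint bits in Lemma 5.1. Each choice defines the program below, whose inputs are the $N=O(kw\lambda^2)$ field elements of the hint.

The constants of the program are the data of $S$. Over $\mathbb Q$ we clear their denominators, using one common factor for all the $g_u$. This only rescales $f$.

**The program.**

1. Run the program of Lemma 5.1 with $r'$ gates. Multiply out its forms to obtain products $a_1,\dots,a_{r'}\in V_S$.
2. Find a nonzero $r'\times r'$ minor $\delta$ of their coefficient matrix. By Cramer's rule on these rows, compute the only possible $\gamma_{i,u}$ with $\delta g_u=\sum_i\gamma_{i,u}a_i$ for all $u$. Check these identities on all rows.
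3. Check that $(\gamma_{i,u}\gamma_{i,v})_{u,v}\in Z$ for every $i$.

The program rejects at the first failed check, and accepts otherwise. The algorithm stops as soon as it finds an accepted input.

**Correctness.** Suppose that an input is accepted, and put $y_i=\sum_u\gamma_{i,u}h_u$. Then
$$\delta f=\sum_{i=1}^{r'}a_iy_i .\tag{3}$$
By Lemma 3.5, each nonzero $y_i$ has a linear factor in every part of $R\setminus\{d\}$. The quotient is a linear form in $X_d$, so $y_i$ is a product. Thus (3) gives a circuit over $\mathbb F$ with at most $r'$ gates. In particular, nothing is accepted when $r'<r$.

Now let $r'=r$, let $S$ be separating, and take the hint promised by Lemma 5.1. The $a_i$ are nonzero multiples of the independent products $\ell_{i,S}$. Their span contains $E_S(f)$, and hence every $g_u$, so the second step succeeds. By (3) and independence, $y_i$ is a nonzero multiple of $\ell_{i,R}$. So the third step succeeds too.

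**Writing down the circuit.** We know the factors of $a_i$, and we can evaluate $y_i$ through the black boxes $h_u$. The substitution $x_{j,t}=\xi^t$ turns a nonzero product into a nonzero univariate polynomial of degree at most $n$. Trying $n+1$ values of $\xi$, from an extension of $\mathbb F_q$ if necessary, gives a point $\alpha$ with $y_i(\alpha)\neq0$.

Fixing all parts but the $j$-th to $\alpha$ gives a multiple of the $j$-th factor of $y_i$. We scale its first nonzero coefficient to $1$, which puts it over $\mathbb F$. The value $y_i(\alpha)$ determines the remaining scalar. Finally, we undo the variable reduction. All this takes time polynomial in $n$, $\tau$ and the size of the representation of the $\gamma_{i,u}$.

**Running time.** We consider $k^{O(k\lambda^2)}$ programs. Each consists of $O(\lambda)$ layers, with constants of $k^{O(k)}\mathrm{poly}(n,\tau)$ bits. Lemma 3.2 therefore applies with
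$$\beta=k^{O(k)}\mathrm{poly}(n,\tau),\qquad D=k^{O(\lambda)},\qquad N=O(kw\lambda^2).$$
The total time is $k^{O(kw\lambda^3)}\cdot\mathrm{poly}(n,\tau)$. Randomness is used only by the solver over $\overline{\mathbb F_q}$.

When $\mathbb F=\mathbb F_q$, we instead run each program on all $q^N$ inputs. This takes deterministic time $(kq^w)^{O(k\lambda^2)}\cdot\mathrm{poly}(n)$. ∎

Corollary 1.2 is the case $w=O(1)$, since $\lambda\le\log_2(2k)$.

## 8 Proof of Theorem 1.3

We use Derksen's reduction from matrix completion. Consider a partial matrix with $b$ unspecified entries. Let $M_0$ be its completion by zeros, and let $F_1,\dots,F_b$ be the matrix units at the unspecified positions.

**Theorem 8.1 ([Der13, Theorem 2]).** *For linearly independent vectors $t_0,\dots,t_b$, the order-3 tensor $T=M_0\otimes t_0+\sum_{a=1}^bF_a\otimes t_a$ has rank equal to $b$ plus the minimum rank of a completion.*

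As in [Der13, Remark 4], we take $t_0,\dots,t_b\in(\mathbb F^2)^{\otimes b}$ to be the basis vectors indexed by the zero string and the $b$ strings of weight one. Then each $t_a-ct_0$, with $c\in\mathbb F$, is a product of vectors in $\mathbb F^2$. It remains to make the other two sides split in the same way.

*Proof of Theorem 1.3.* Take an instance of positive 1-in-3-SAT with $m$ variables, each occurring in $O(1)$ clauses. Every clause consists of three distinct variables, exactly one of which must be true. Under ETH this problem has no $2^{o(m)}$ algorithm, by the sparsification lemma [IPZ01] and the standard local reductions from 3-SAT [Sch78].

**The construction.** Let $\Omega$ be the set of all variables and clauses, and index the coordinates of $(\mathbb F^2)^{\otimes\Omega}$ by subsets of $\Omega$. For a variable $v$, let $Q_v$ be the family of all subsets of $\{v\}\cup\{c:v\in c\}$. Its indicator vector $\chi_v$ is a tensor product of copies of $(1,0)$ and $(1,1)$, and it has $O(1)$ nonzero entries.

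Put $G=\sum_v\chi_v\chi_v^{\top}$ and $P=\bigcup_vQ_v\times Q_v$. Consider the partial matrix
$$\begin{pmatrix}G&U\\U'&G\end{pmatrix}.$$
Here $U$ and $U'$ are zero outside $P$, equal $1$ at $(\{c\},\{c\})$ for each clause $c$, and are unspecified elsewhere in $P$. Thus $b=O(m)$.

View the tensor $T$ of Theorem 8.1 as a $2\times\cdots\times2$ tensor of order $2(|\Omega|+1)+b=O(m)$. It has $O(m)$ nonzero entries, each an integer of size at most $m$. So its rank is $O(m)$, and measurements take polynomial time. It suffices to show that its rank is at most $m+b$ exactly when the instance is satisfiable.

**Completeness.** Given a satisfying assignment, let $\epsilon_v=-1$ for true variables and $\epsilon_v=1$ for false ones. The signs in each clause sum to $1$. With $u_v=(1,\epsilon_v)\otimes\chi_v$, the matrix $\sum_vu_vu_v^\top$ is therefore a completion, say $M_0+\sum_ac_aF_a$. Then
$$T=\sum_vu_v\otimes u_v\otimes t_0+\sum_aF_a\otimes(t_a-c_at_0),$$
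and each of these $m+b$ terms is a product of vectors in $\mathbb F^2$.

**Soundness.** Suppose that $T$ has rank at most $m+b$. Grouping sides cannot increase the rank, so Theorem 8.1 gives a completion $M$ of rank at most $m$. The rows and columns $\{v\}$ of its upper left block form an $m\times m$ identity matrix. Hence $M$ is the sum, over $v$, of column $\{v\}$ times row $\{v\}$:
$$M=\sum_v\binom{\chi_v}{\xi_v}\big(\chi_v^\top\ \ \eta_v^\top\big).$$
Since $\{v\}$ belongs to $Q_{v'}$ only for $v'=v$, the vectors $\xi_v$ and $\eta_v$ are supported on $Q_v$.

The lower right block gives $\sum_v\xi_v\eta_v^\top=G$. Column $\{v\}$ and row $\{v\}$ of this identity read $\eta_v(\{v\})\,\xi_v=\chi_v$ and $\xi_v(\{v\})\,\eta_v=\chi_v$. Thus $\xi_v=\theta_v\chi_v$ and $\eta_v=\theta_v^{-1}\chi_v$ for some $\theta_v\ne0$.

Let $x,y,z$ be the values $\theta_v$ in a clause. The specified entries of $U'$ and $U$ give $x+y+z=1$ and $x^{-1}+y^{-1}+z^{-1}=1$. Together these imply $(1-x)(1-y)(1-z)=0$. So one value is $1$, and the other two are negatives of each other.

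As $\mathrm{char}(\mathbb F)\neq2$, there is a map $\psi:\mathbb F^*\to\{\pm1\}$ with $\psi(1)=1$ and $\psi(-x)=-\psi(x)$. Declare $v$ true when $\psi(\theta_v)=-1$. Every clause then has exactly one true variable. ∎
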